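# Near-Optimal Alternate Routes Under Independent Random Delays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A navigation system prepares $\ell$ routes so that one of them is still good once traffic conditions are known. We study how to choose them. The edges of an arbitrary directed graph suffer independent, non-negative delays with arbitrary finitely supported distributions. Each route must have length at most $L$, and the second moments of its edge delays must sum to at most $\sigma^2$. The goal is to minimize the expected travel time of the best of the $\ell$ routes. Such a set saves at most $\sigma\sqrt{2\ln\ell}$ over the best single route.

For every fixed $\varepsilon>0$ and all $\ell\ge\ell_0(\varepsilon)$, we find $\ell$ routes within an additive $\varepsilon\sigma\sqrt{\ln\ell}$ of the optimum, exceeding the two bounds by a factor of at most $1+\varepsilon$. The algorithm is randomized, and its running time is polynomial in both the input size and $\ell$. The main tool is a list of paths that approximates the overlaps of every bounded-length path with $N$ given routes, and whose size is polynomial in $N$.

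For independent edge deletions, the same tool gives survival probability $(1-1/\mathrm e)\mathrm{OPT}-\varepsilon$ with the same slack in length, but in time $2^{\mathrm{poly}(\ell/\varepsilon)}$ times a polynomial.

## CCS CONCEPTS

• **Theory of computation** → **Shortest paths**; **Approximation algorithms analysis**.

## KEYWORDS

alternates, robust routing, solution portfolios, approximation schemes, color coding

## 1 INTRODUCTION

A route is planned before the conditions on it are known. Navigation systems deal with this by keeping several alternates and using whichever turns out to be best. The same device serves a user with unknown preferences, which are commonly modeled as random edge costs [10].

Sinop, Fawcett, Gollapudi and Kollias [20] ask for alternates that have low stretch, are diverse, and contain a good route after conditions change. They generate alternates from electrical flows and measure these properties experimentally. We take the last property as the objective, keep stretch as a constraint, and ask how close an efficient algorithm can come to the best set of $\ell$ routes. Diversity then needs no separate definition, since overlap matters exactly as far as it affects the objective.

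A natural method is to sample $\ell$ scenarios and take the fastest route in each. It can fail badly. Join the source to the destination by $\ell$ disjoint paths of $m$ edges, and also by a chain of $m/100$ pairs of parallel edges. Give each edge a fair $0/1$ delay, and pad the chain with a fixed time so that all routes have the same mean. When $m\gg\ln\ell\gg1$, the fastest route almost always follows the chain, where it saves about $m/400$. But any $\ell$ routes fixed in advance in the chain save at most $\sqrt{(m\ln\ell)/200}$ in expectation, while the disjoint paths save about ten times as much. The sampled routes have been fitted to noise.

### 1.1 Our Contributions

Our main result, Theorem 2, is an additive approximation scheme for the expected travel time of the best alternate. It applies to every directed graph and all independent, non-negative, finitely supported delays. For $\ell\ge\ell_0(\varepsilon)$, it returns at most $\ell$ routes in time polynomial in the input size and $\ell$, with $1+\varepsilon$ slack in the bounds on length and second moment.

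The error is $\varepsilon\sigma\sqrt{\ln\ell}$, and the largest possible saving is $\sigma\sqrt{2\ln\ell}$. So whenever the optimal saving has this order, as in the example above, we obtain a $1-O(\varepsilon)$ fraction of it. We know of no earlier polynomial-time guarantee of this kind for routes.

The proof has two parts. First, the value of adding a route is approximately controlled by polynomially many overlap statistics (Lemma 3). Second, a dynamic program matches all these statistics of an unknown route at once, without guessing them (Theorem 1).

Theorem 1 also gives an additive approximation scheme for finding a short route with limited overlap with each of many given routes of bounded length (Theorem 3). For the probability that some alternate avoids *all* deleted edges we fall short of polynomial time. Our $(1-1/\mathrm e)$-approximation, with additive error $\varepsilon$ and length slack $1+\varepsilon$, is exponential in a power of $\ell/\varepsilon$ (Theorem 4).

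These results are theoretical. The exponent in Theorem 2 grows rapidly with $1/\varepsilon$, and our $\ell_0(\varepsilon)$ is doubly exponential in $1/\varepsilon^2$.

### 1.2 Related Work

**1.2.1 Alternates.** Via-node methods [1], penalty methods [4] and electrical flows [20] are fast, but have no approximation guarantee for our objective. Chondrogiannis et al. [9] ask for short paths with limited overlap with earlier paths.

**1.2.2 Portfolios.** Buchheim and Pruente [6] study choosing several solutions before a random objective is revealed, and give hardness results and exact methods. Drygala et al. [11] give a constant-factor approximation for a maximization version on matroids. Stochastic optimization of a single path has additive approximation schemes [14]. Feng, Fu and Guo [12] approximate the reliability of a given network, which is an evaluation problem and involves no choice of routes.

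**1.2.3 Paths with Many Objectives.** The approximate Pareto sets of Papadimitriou and Yannakakis [18] can have size exponential in the number $N$ of objectives. Minimizing the maximum of $N$ arbitrary objectives over paths is hard to approximate within $\log^{1-\varepsilon}N$ [13], and has a polylogarithmic approximation in quasi-polynomial time [15]. Theorem 1 avoids these limits because its error is additive and each objective has support of bounded weight.

**1.2.4 Techniques.** Describing an unknown solution by a logarithmic sample is the idea behind several quasi-polynomial algorithms [3, 16]. We combine it with the subset dynamic program of color coding [2] and an exponential potential [19]. Lemma 3 uses a Lindeberg-type interpolation and cavity variables, as in work on spin glasses [7, 8]. The outer loop is the greedy algorithm for submodular maximization [17].

## 2 PRELIMINARIES

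Let $G=(V,E)$ be a directed graph with source $s$ and destination $t$. A *route* is a simple $s$–$t$ path. Undirected graphs are handled identically, with both directions of an edge sharing its data. We identify a walk $q$ with its vector of edge multiplicities $(q_e)$, and write $f(q)=\sum_e q_ef_e$.

**Delays.** Edge $e$ has a length $\mathrm{len}_e\ge0$, a free-flow time $b_e\ge0$ and a random delay $D_e\ge0$. The delays are independent, and their finite distributions are given explicitly. Put $a_e=\mathbb E D_e^2$. Given $L,\sigma>0$, a route $P$ is *admissible* if $\mathrm{len}(P)\le L$ and $a(P)\le\sigma^2$. We assume that an admissible route exists.

**Objective.** For a nonempty multiset $\Pi$ of routes, let
$$\mathrm{cost}(\Pi)=\mathbb E\min_{R\in\Pi}\big(b(R)+D(R)\big).$$
Let $\mathrm{OPT}$ be the least cost of at most $\ell$ admissible routes.

For $\lambda\ge0$ we have $\mathbb E\exp(-\lambda(D_e-\mathbb ED_e))\le\exp(\lambda^2a_e/2)$. The usual maximal inequality then shows that $\mathrm{OPT}$ is at most $\sigma\sqrt{2\ln\ell}$ below the cost of the best single admissible route.

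**Model of Computation.** We write $n$ for the input size, which bounds $|V|$ and $|E|$. We count operations on real numbers.

### 2.1 Scaling and Truncation

Fix $\varepsilon\in(0,1)$ and put
$$K=\varepsilon^{-2},\qquad W=K\ln\ell .$$
Choose the unit of time so that $\sigma^2=W$. Then $\varepsilon\sigma\sqrt{\ln\ell}=\ln\ell$.

Let $\widehat D_e=D_e$ when $D_e\le K$. Otherwise let $\widehat D_e$ be a fresh sample of $D_e$ conditioned on being at most $K$, or $0$ if that event has probability zero. Let $\widehat{\mathrm{cost}}$ be the objective with these delays. The proofs of Lemmas 1 and 2 are in Appendix A.1.

**LEMMA 1.** *If $a(R)\le2W$ for all $R\in\Pi$, then $\widehat{\mathrm{cost}}(\Pi)\le\mathrm{cost}(\Pi)\le\widehat{\mathrm{cost}}(\Pi)+2\ln\ell$.*

Write $b_e+\widehat D_e=c_e+Y_e$, where $c_e$ is the mean. With $m_e=\mathbb E\widehat D_e$, we have
$$\mathbb EY_e=0,\quad |Y_e|\le K,\quad \mathbb EY_e^2\le a_e,\quad -Y_e\le m_e\le\min(c_e,\sqrt{a_e}).\tag{1}$$

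### 2.2 The Soft Minimum

Define
$$Z_\Pi=\sum_{R\in\Pi}\exp(-c(R)-Y(R)),\qquad \Psi(\Pi)=\mathbb E\ln Z_\Pi .$$
Comparing the sum with its largest term gives
$$-\widehat{\mathrm{cost}}(\Pi)\le\Psi(\Pi)\le-\widehat{\mathrm{cost}}(\Pi)+\ln|\Pi|.\tag{2}$$

Let $g(u)=\ln(1+\mathrm e^u)$. Adding a route $P$ to $\Pi$ raises $\Psi$ by
$$\mathrm{gain}_\Pi(P)=\mathbb E\,g\big(-c(P)-Y(P)-\ln Z_\Pi\big).$$
Since $\ln(1+\sum x_i)\le\sum\ln(1+x_i)$ for $x_i\ge0$, every $\Pi^*$ satisfies
$$\Psi(\Pi^*)-\Psi(\Pi)\le\sum_{P\in\Pi^*}\mathrm{gain}_\Pi(P).\tag{3}$$

**LEMMA 2.** *Let $C_0=2\mathrm e^{6K}$. If $a(R)\le2W$ for all $R\in\Pi$, then for $0\le\lambda\le1$,*
$$\ln\mathbb E\exp\big(\lambda(\ln Z_\Pi-\Psi(\Pi))\big)\le C_0W\lambda^2 .$$

## 3 ALGORITHM FOR CHOOSING ALTERNATES

We add routes greedily. Each step finds a route whose gain is within a small power of $\ell$ of what an optimal route would offer. After slightly more than $\ell$ steps, on a logarithmic scale, we are close to the optimum. We then split the routes into groups of size $\ell$, and Lemma 2 shows that the best group is almost as good as their union.

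The work lies in a single greedy step. Section 3.1 handles the few statistics that involve the whole graph, and Section 3.2 handles the many that involve overlaps. Section 3.3 shows that these statistics suffice, and Section 3.4 completes the algorithm.

### 3.1 The State Graph

Fix $\delta\in(0,1)$. A *statistic* is a function $f:E\to\mathbb R$ together with a scale $B>0$. Its *counter* along a walk is the sum of the values $f_e$, each rounded toward zero to a multiple of $\delta B/n$.

The *state graph* $H$ has a node for each tuple (vertex, number of steps, counters) reached by a walk from $s$ with at most $n$ edges. Its arcs are labeled by edges of $G$, and it is acyclic. We always keep counters for $\mathrm{len}$, with scale $L$, and for $a$, with scale $W$. We discard states in which either of these two counters exceeds its scale.

An $s$–$t$ walk is *feasible* if it corresponds to a path in $H$. Three properties are immediate.

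- Admissible routes are feasible, and erasing cycles preserves feasibility.
- A feasible walk $q$ has $\mathrm{len}(q)\le(1+\delta)L$ and $a(q)\le(1+\delta)W$.
- Walks with the same final state agree on each statistic to within $2\delta B$.

Each counter multiplies the size of $H$, so we can afford only a constant number of them.

### 3.2 Matching Many Overlaps

In this subsection $H$ is any acyclic graph with a source, whose arcs are labeled by elements of $E$. The weights $a_e\ge0$ and the number $W>0$ are also arbitrary. A *test* is a function $\phi:E\to[-1,1]$ whose support has weight at most $2W$. For a path $Q$ in $H$, let $\langle\phi,Q\rangle$ be the sum of $a_e\phi(e)$ over its labels, counted with multiplicity.

**THEOREM 1.** *Given $N\ge1$ tests and $\delta,\alpha\in(0,1)$, one can compute a list of paths from the source of $H$ in time*
$$(2N)^{O(\delta^{-2}\log(2/\delta))}\,\mathrm{poly}(|H|+|E|)\,\log(2/\alpha)$$
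*such that the following holds with probability at least $1-\alpha$. For every path $P$ from the source with distinct labels and $a(P)\le W$, the list contains a path $Q$ with the same last node and*
$$|\langle\phi,Q\rangle-\langle\phi,P\rangle|\le\delta W\quad\text{for every test }\phi .$$

A sample of $O(\delta^{-2}\log N)$ edges of $P$ would estimate all tests, but there are too many such samples to try. We draw sparse random subsets of $E$ instead. With inverse-polynomial probability they contain a sample of $P$, and their other elements have little effect on any test.

Close the set of tests under negation, and let $N$ now denote its size. Put
$$\beta=\delta/14,\qquad k=\lceil\beta^{-2}\ln(8N)\rceil .$$
We use $8k$ colors, and color $i$ has a set $S_i\subseteq E$. For a set $A$ of colors, define
$$\widehat\phi(A)=\frac Wk\sum_{i\in A}\sum_{e\in S_i}\phi(e),\qquad
\Phi(Q,A)=\sum_\phi\exp\Big(\frac{\beta k}W\big(\langle\phi,Q\rangle-\widehat\phi(A)\big)\Big).$$

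> **Algorithm 1: LIST-PATHS** (one trial)
>
> **input:** $H$, the tests and $\delta$.
> **output:** A table of paths $Q(v,A)$, indexed by nodes and sets of colors.
>
> 1. Remove all labels with $a_e>W$, and their arcs.
> 2. Put each $e$ in each $S_i$ independently with probability $\beta a_e/(2W)$.
> 3. Let every entry at the source be the empty path.
> 4. For each other reachable node $v$ in topological order, and each $A$, consider all paths $Q(u,A')$ extended by an arc $(u,v)$, where $A'\subseteq A$. Let $Q(v,A)$ minimize $\Phi(\cdot,A)$ among them, breaking ties by a fixed rule.

The entry $Q(v,A)$ depends only on the sets $S_i$ with $i\in A$. A stored prefix therefore cannot be fitted to the samples used later.

**PROOF OF THEOREM 1.** Fix $P$, with nodes $v_0,\dots,v_h$ and labels $e_1,\dots,e_h$. We first analyze a trial under a different distribution of the sets $S_i$.

*The planted distribution.* For $j=1,\dots,h$, draw an independent Poisson variable $n_j$ of mean $\mu_j=ka_{e_j}/W$. Choose $n_j$ unused colors uniformly at random, and set $S_i\cap P=\{e_j\}$ for these colors. Colors that are never chosen have $S_i\cap P=\emptyset$. The sets $S_i\setminus P$ are drawn independently, as in the algorithm.

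Abort if the colors run out. Since $\sum_j\mu_j\le k$, this has probability at most $1/8$. All potentials below count as zero after an abort.

*One step.* Let $A_j$ be the set of colors used in the first $j$ steps, and let $Q_j=Q(v_j,A_j)$. Condition on $A_1,\dots,A_{j-1}$ and on the sets $S_i$ with $i\in A_{j-1}$. This determines $Q_{j-1}$.

One candidate for $Q_j$ is $Q_{j-1}$ extended by the $j$th arc of $P$. For this candidate, the term of $\phi$ in $\Phi$ is multiplied by
$$\exp\big(\beta\mu_j\phi(e_j)\big)\prod_{i\in A_j\setminus A_{j-1}}\exp\Big(-\beta\phi(e_j)-\beta\sum_{e\in S_i\setminus P}\phi(e)\Big).$$

The new sets $S_i\setminus P$ are independent of the conditioning. Each contains at most $\beta$ elements of the support of $\phi$ in expectation. Hence
$$\mathbb E\exp\Big(-\beta\sum_{e\in S_i\setminus P}\phi(e)\Big)\le\exp\big(\beta(\mathrm e^\beta-1)\big)\le\exp(2\beta^2).$$
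Averaging over $n_j$, the multiplier has mean at most
$$\exp\Big(\mu_j\big(\beta\phi(e_j)+\mathrm e^{-\beta\phi(e_j)+2\beta^2}-1\big)\Big)\le\exp(6\beta^2\mu_j),$$
where we used $\mathrm e^x-1\le x+x^2$ for $|x|\le2\beta$.

*The whole path.* By induction, $\mathbb E\,\Phi(Q_h,A_h)\le N\exp(6\beta^2k)$. The same calculation for the prefixes of $P$ gives the same bound on $\mathbb E\,\Phi(P,A_h)$. By Markov's inequality, with probability at least $1/2$ there is no abort and both potentials are at most
$$8N\exp(6\beta^2k)\le\exp(7\beta^2k).$$
The tests are closed under negation, so both $\langle\phi,Q_h\rangle$ and $\langle\phi,P\rangle$ are then within $7\beta W$ of $\widehat\phi(A_h)$, for every $\phi$. Thus $Q_h$ is the required path.

*The true distribution.* Consider a pattern in which $m$ specified colors $i$ meet $P$ in specified single edges $e(i)$, and the other colors miss $P$. Let $x=\prod_i a_{e(i)}/W$, where each factor is divided by $W$. The planted probability of this pattern is
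$$\frac{\exp(-\sum_j\mu_j)\,k^m x}{8k(8k-1)\cdots(8k-m+1)}\le x,$$
because the denominator is at least $(8k/\mathrm e)^m$. Its true probability is at least
$$(\beta/2)^m(1-\beta/2)^{8k}x\ge(\beta/4)^{8k}x .$$
Outside $P$ the two distributions agree. So a true trial succeeds for $P$ with probability at least $(\beta/4)^{8k}/2$.

There are at most $2^{|H|}$ paths $P$. The union of the tables from $O\big((4/\beta)^{8k}(|H|+\log(2/\alpha))\big)$ trials therefore works for all of them with probability $1-\alpha$. Each trial takes time $2^{O(k)}N\,\mathrm{poly}(|H|+|E|)$. $\square$

### 3.3 From Overlaps to Gains

We use constants $r\in\mathbb N$ and $\gamma,\zeta,\delta>0$. An edge is *light* if $a_e\le\gamma$, and *heavy* otherwise.

Group the heavy edges into classes by rounding the distribution function of $Y_e$ on a fine grid. We choose the grid so that two variables in one class can be coupled with $\mathbb E|Y-Y'|\le\zeta$. The number of classes depends only on $K$ and $\zeta$.

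An $s$–$t$ walk $q$ *imitates* a route $P$ relative to $\Pi$ if the following hold.

- **(I1)** $a(q)\le2W$ and $c(q)\le c(P)+1$.
- **(I2)** If $0\le j\le r$, and $I$ is either $E$ or an intersection of at most $r$ routes of $\Pi$, then
$$\Big|\sum_{e\in I\text{ light}}(q_e-P_e)\,\mathbb EY_e^{j+2}\Big|\le2K^r\delta W .$$
- **(I3)** For every $R\in\Pi$, $\ \sum_{e\in R\text{ heavy}}a_e|q_e-P_e|\le\delta W$.
- **(I4)** Counted with multiplicity, $q$ and $P$ use equally many heavy edges from each class.

**LEMMA 3.** *For every $\xi>0$ there are $r,\gamma,\zeta$ and $\delta\le\varepsilon$, depending only on $\varepsilon$ and $\xi$, with the following property. If $a(P)\le W$ and $q$ imitates $P$ relative to $\Pi$, then any route $Q$ obtained by erasing the cycles of $q$ satisfies*
$$\mathrm{gain}_\Pi(Q)\ge\exp(-1-\xi W)\,\mathrm{gain}_\Pi(P).$$

The proof is in Appendix A.2. The bound must be multiplicative because the gains we need can be as small as $1/\ell$.

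### 3.4 Alternate Generation

Set $\xi=(K(6+C_0))^{-2}$ and take the constants of Lemma 3. Add two kinds of counters to the state graph $H$:

- for each $0\le j\le r$, a counter of scale $W$ for the statistic that equals $\mathbb EY_e^{j+2}$ on light edges and $0$ elsewhere;
- an exact count of the edges from each heavy class.

Since $|\mathbb EY_e^{j+2}|\le K^ja_e$, each counter takes $O_\varepsilon(n)$ values. So $|H|=n^{O_\varepsilon(1)}$.

The means $c_e$ may be very large, and we treat them separately. Let $d(z)$ be the least $c$-cost of reaching state $z$. Let $R_0$ be a feasible walk of least $c$-cost, which we may take to be a route.

Give an arc $(z,z')$ with label $e$ the reduced cost $c_e+d(z)-d(z')\ge0$. Form $H^+$ by adding a counter for reduced costs, rounded down to multiples of $1/n$, and discarding states where it exceeds $\ell^2$. Every feasible $P$ with $c(P)\le c(R_0)+\ell^2$ is a path in $H^+$. Two walks with the same final state in $H^+$ differ in $c$-cost by at most $1$.

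For a multiset $\Pi$ of feasible routes, we use two kinds of tests:

- For each intersection $I$ of between $1$ and $r$ routes, and each $0\le j\le r$, the function $\mathbb EY_e^{j+2}/(K^ja_e)$ on the light edges of $I$ with $a_e>0$.
- For each $R\in\Pi$, every $\pm1$-valued function on the heavy edges of $R$.

Each test vanishes elsewhere, so its support has weight at most $2W$. Their number is at most
$$(r+1)^2|\Pi|^r+2^{2W/\gamma}|\Pi|.\tag{4}$$

Suppose that $q$ and $P$ have the same final state in $H^+$ and agree on all these tests to within $\delta W$. Then $q$ imitates $P$. The counters give (I1), (I4) and the case $I=E$ of (I2), and the tests give the rest.

> **Algorithm 2: SELECT-ALTERNATES**
>
> **input:** $G$, the delay distributions, and $s,t,L,\sigma,\ell,\varepsilon$.
> **output:** At most $\ell$ routes.
>
> 1. Build $H^+$. Set $\Pi\leftarrow\{R_0\}$ and $\kappa\leftarrow\lceil\exp(2\xi W)\rceil$.
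> 2. Repeat $\kappa\ell-1$ times:
>    - Apply Theorem 1 to $H^+$ and the tests for $\Pi$.
>    - The candidates are $R_0$ and the listed walks that end at $t$, with their cycles erased.
>    - Estimate their gains by sampling, and add the best candidate to $\Pi$.
> 3. Split $\Pi$ into $\kappa$ groups of size $\ell$. Return the group with the largest estimated $\Psi$.

**THEOREM 2.** *For every $\varepsilon\in(0,1)$ there is an $\ell_0(\varepsilon)$ such that the following holds for all instances of Section 2 with $\ell\ge\ell_0(\varepsilon)$. In time $(n\ell)^{O_\varepsilon(1)}$, and with probability at least $0.9$, one can find a set $\Pi$ of at most $\ell$ routes with*
$$\mathrm{cost}(\Pi)\le\mathrm{OPT}+\varepsilon\sigma\sqrt{\ln\ell},$$
*where every $R\in\Pi$ has $\mathrm{len}(R)\le(1+\varepsilon)L$ and $a(R)\le(1+\varepsilon)\sigma^2$.*

**PROOF.** We show that Algorithm 2 has error at most $5\ln\ell=5\varepsilon\sigma\sqrt{\ln\ell}$. Running it with $\varepsilon/5$ then proves the theorem. All candidates are feasible, which gives the bounds on $\mathrm{len}$ and $a$.

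*Size of the gains.* Let $P$ be a feasible route. Put $\Delta=c(P)-c(R_0)\ge0$ and $X=Y(R_0)-Y(P)$, so that $\mathbb EX^2\le4W$. Since $R_0\in\Pi$, the variable whose mean is $\mathrm{gain}_\Pi(P)$ lies between $0$ and
$$g(X-\Delta)\le1+|X|.\tag{5}$$
If $\Delta>\ell^2$, then $g(X-\Delta)\le\exp(-\Delta/2)+4X^2/\Delta$. For large $\ell$, the gain of such a route is less than $1/\ell$.

*The greedy phase.* Let $\Pi^*$ be optimal, and let $\Gamma=\Psi(\Pi^*)-\Psi(\Pi)$. This gap never increases. By (3) and (5), it starts at no more than $\ell(1+2\sqrt W)\le\ell^2$.

Suppose $\Gamma\ge1$. By (3), some $P\in\Pi^*$ has gain at least $\Gamma/\ell\ge1/\ell$. So $c(P)\le c(R_0)+\ell^2$, and $P$ is a path in $H^+$. Its labels are distinct, and $a(P)\le W$.

Theorem 1 lists a walk that imitates $P$. By Lemma 3, some candidate has gain at least $\eta\Gamma$, where $\eta=\exp(-1-\xi W)/\ell$. If we estimate all gains to within $\eta/4$, the chosen candidate has gain at least $\eta\Gamma/2$.

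Hence $\Gamma\le1$ after $\lceil4\eta^{-1}\ln\ell\rceil$ rounds. This is at most $\kappa\ell-1$ for large $\ell$, because $\exp(\xi W)=\ell^{\xi K}$ is a fixed positive power of $\ell$.

*Choosing a group.* Let the groups be $\Pi_1,\dots,\Pi_\kappa$. We have $\ln Z_\Pi\le\ln\kappa+\max_j\ln Z_{\Pi_j}$. Lemma 2 and the maximal inequality give
$$\Psi(\Pi)\le\max_j\Psi(\Pi_j)+\ln\kappa+\frac{\ln\kappa}\lambda+C_0W\lambda .$$
Take $\lambda=\sqrt\xi$, and note that $\ln\kappa\le3\xi W$ for large $\ell$. The last three terms then sum to at most $(6+C_0)\sqrt\xi\,W=\ln\ell$.

If we estimate each $\Psi(\Pi_j)$ to within $1/2$, the returned group $\Pi'$ satisfies $\Psi(\Pi')\ge\Psi(\Pi^*)-2-\ln\ell$. By Lemma 1 and (2),
$$\mathrm{cost}(\Pi')\le-\Psi(\Pi')+3\ln\ell\le-\Psi(\Pi^*)+4\ln\ell+2\le\mathrm{OPT}+5\ln\ell .$$

*Running time.* Since $W=K\ln\ell$, the number of rounds, the number of tests in (4), and $1/\eta$ are all $\ell^{O_\varepsilon(1)}$. Every sampled quantity has variance $O_\varepsilon(W)$, by (5) or by Lemma 2 with $\lambda\to0$. By Chebyshev's inequality, polynomially many samples make all estimates accurate with probability $0.95$. We call Theorem 1 with $\alpha=1/(20\kappa\ell)$, so all its calls succeed with probability $0.95$. $\square$

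## 4 OTHER MEASURES OF QUALITY

We now apply these results to diversity, deadlines and edge deletions.

### 4.1 Stretch and Diversity

The penalty method searches for a short route that differs from the routes already found. The next theorem solves this task up to an additive error, for all overlap limits at once.

**THEOREM 3.** *Given routes $R_1,\dots,R_N$ of length at most $2L$, and $\varepsilon\in(0,1)$, one can compute a list of routes in time $(2N)^{O(\varepsilon^{-2}\log(2/\varepsilon))}\mathrm{poly}(n)$ such that the following holds with probability at least $0.9$. For every route $P$ of length at most $L$, some listed $Q$ satisfies*
$$\mathrm{len}(Q)\le\mathrm{len}(P)+\varepsilon L,\qquad \mathrm{len}(Q\cap R_i)\le\mathrm{len}(P\cap R_i)+\varepsilon L\quad\text{for all }i.$$

**PROOF.** Take $a=\mathrm{len}$, $W=L$ and $\delta=\varepsilon/2$. Apply Theorem 1 to the state graph of Section 3.1, with the indicators of the $R_i$ as tests. The length counter gives the first inequality, and the tests give the others. Erasing cycles preserves all of them. $\square$

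### 4.2 Deadlines

**COROLLARY 1.** *After increasing $\ell_0(\varepsilon)$, a set $\Pi$ as in Theorem 2 has the following property for every deadline $\tau$. If the best of some $\ell$ admissible routes arrives by time $\tau$ with probability at least $\varepsilon$, then the best route of $\Pi$ arrives by time $\tau+2\varepsilon\sigma\sqrt{\ln\ell}$ with probability at least $1-\varepsilon$.*

**PROOF.** Consider the minimum travel time over a fixed set of routes. Resampling $D_e$ can raise it only if $e$ lies on the minimizing route, and then by at most the new delay. By the Efron–Stein inequality [5], its variance is at most $\max_R a(R)$.

Chebyshev's inequality gives $\mathrm{OPT}\le\tau+\sigma/\sqrt\varepsilon$. It also shows that the best time in $\Pi$ exceeds $\mathrm{cost}(\Pi)+\sigma\sqrt{2/\varepsilon}$ with probability at most $\varepsilon$. It suffices to take $\ell_0$ with $3/\sqrt\varepsilon\le\varepsilon\sqrt{\ln\ell_0}$. $\square$

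### 4.3 Random Edge Deletions

Suppose that each edge is deleted independently, with its own probability. A route *survives* if none of its edges is deleted.

Let $b_e=0$, let $D_e$ indicate the deletion of $e$, and put $\sigma^2=2\ln\ell$. A route with $a(P)>\sigma^2$ survives with probability less than $\ell^{-2}$, so such routes contribute at most $1/\ell$ in total.

Now assume that $\ell$ is large and that some $\ell$ routes of length at most $L$ contain a survivor with probability at least $2\varepsilon$. By Corollary 1 with $\tau=0$, our routes contain one with at most $3\varepsilon\ln\ell$ deleted edges, with probability at least $1-\varepsilon$. To tolerate no deleted edges at all, we need more time.

**THEOREM 4.** *Let $\mathrm{OPT}_{\rm surv}$ be the largest probability that a set of at most $\ell$ routes of length at most $L$ contains a survivor. For all $\ell\ge1$ and $\varepsilon\in(0,1)$, one can find at most $\ell$ routes of length at most $(1+\varepsilon)L$ that contain a survivor with probability at least*
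$$(1-1/\mathrm e)\,\mathrm{OPT}_{\rm surv}-\varepsilon .$$
*The algorithm runs in time $2^{\mathrm{poly}(\ell/\varepsilon)}\mathrm{poly}(n)$ and succeeds with probability at least $0.9$.*

**PROOF.** Remove the edges that are always deleted. In this proof, let $a_e=-\ln\Pr[e\text{ is kept}]$, $W=\ln(2\ell/\varepsilon)$ and $\delta=\varepsilon/(4\ell W)$. Dropping the optimal routes with $a(P)>W$ loses at most $\varepsilon/2$.

Place an independent Poisson number of points, of mean $a_e$, on each edge, and delete the edges that receive a point. Fix the current set $\Pi$. For $x\in[0,1]^E$, let $\Pr_x$ denote the distribution with means $a_e(1-x_e)$, and put
$$F(x)=\exp(-a(x))\,\Pr\nolimits_x[\text{every route of }\Pi\text{ receives a point}].$$
For a route $P$, the value $F(P)$ is the increase in survival probability from adding $P$.

Let $I$ be the intersection of the routes of $\Pi$ that receive no point, with $I=E$ if there are none. After one more point is placed on $e$, all routes have a point exactly when $e\in I$. Differentiating the Poisson probabilities therefore gives
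$$\frac{\partial F}{\partial x_e}=-a_e\exp(-a(x))\Pr\nolimits_x[e\in I].$$
Integrating along the segment from $P$ to $Q$,
$$F(Q)\ge F(P)-\max_I\big(a(Q\cap I)-a(P\cap I)\big)_+ .$$

Apply Theorem 1 to the state graph of Section 3.1. The tests are the zero function and the indicators of the fewer than $2^\ell$ intersections of routes of $\Pi$. The counter for $a$ handles $I=E$. After erasing cycles, each remaining optimal route $P$ has a listed $Q$ with $F(Q)\ge F(P)-\varepsilon/(2\ell)$.

Evaluate $F$ on the list by inclusion–exclusion, and add the best route. The gap $\Gamma$ to the survival probability of the remaining optimal routes becomes at most $(1-1/\ell)\Gamma+\varepsilon/(2\ell)$. Running $\ell$ rounds from the empty set, with $\alpha=1/(10\ell)$ in each, gives the bound. $\square$

## 5 CONCLUSION

Under independent delays, a sufficiently large set of alternates can be chosen in polynomial time to within $\varepsilon\sigma\sqrt{\ln\ell}$ of the optimal expected travel time, with a small slack in the route constraints. The value of a new route is controlled by its overlaps with the earlier ones, and polynomially many overlaps can be matched together.

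We leave three questions open. Can the survival probability of Section 4.3 be approximated within a constant in time polynomial in $\ell$? Can the saving be approximated multiplicatively when it is much smaller than $\sigma\sqrt{\ln\ell}$? Is the condition $\ell\ge\ell_0(\varepsilon)$ necessary?

## REFERENCES

[1] I. Abraham, D. Delling, A. V. Goldberg, and R. F. Werneck. 2013. Alternative routes in road networks. *ACM J. Exp. Algorithmics* 18.

[2] N. Alon, R. Yuster, and U. Zwick. 1995. Color-coding. *J. ACM* 42.

[3] S. Arora, A. Frieze, and H. Kaplan. 2002. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Programming* 92.

[4] R. Bader, J. Dees, R. Geisberger, and P. Sanders. 2011. Alternative route graphs in road networks. In *TAPAS*.

[5] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

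[6] C. Buchheim and J. Pruente. 2019. K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European J. Oper. Res.* 277.

[7] P. Carmona and Y. Hu. 2006. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

[8] S. Chatterjee. 2006. A generalization of the Lindeberg principle. *Ann. Probab.* 34.

[9] T. Chondrogiannis, P. Bouros, J. Gamper, and U. Leser. 2015. Alternative routing: k-shortest paths with limited overlap. In *SIGSPATIAL*.

[10] C. F. Daganzo and Y. Sheffi. 1977. On stochastic models of traffic assignment. *Transportation Science* 11.

[11] M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, and S. Vassilvitskii. 2025. Data-driven solution portfolios. In *ITCS*.

[12] W. Feng, Y. Fu, and H. Guo. 2026. Approximating two-terminal network reliability. arXiv:2608.02523.

[13] A. Kasperski and P. Zieliński. 2009. On the approximability of minmax (regret) network optimization problems. *Inform. Process. Lett.* 109.

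[14] J. Li and W. Yuan. 2013. Stochastic combinatorial optimization via Poisson approximation. In *STOC*.

[15] S. Li, C. Xu, and R. Zhang. 2024. Polylogarithmic approximations for robust s-t path. In *ICALP*.

[16] R. J. Lipton, E. Markakis, and A. Mehta. 2003. Playing large games using simple strategies. In *EC*.

[17] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14.

[18] C. H. Papadimitriou and M. Yannakakis. 2000. On the approximability of trade-offs and optimal access of web sources. In *FOCS*.

[19] P. Raghavan. 1988. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci.* 37.

[20] A. K. Sinop, L. Fawcett, S. Gollapudi, and K. Kollias. 2021. Robust routing using electrical flows. In *SIGSPATIAL*.

## A APPENDIX

We use the following notation throughout. Given $Y$, choose a route of $\Pi$ with probability proportional to its term in $Z=Z_\Pi$. Let $p_e$ be the probability that this route contains $e$. Let $Z^e$ and $\pi_e$ be the values of $Z$ and $p_e$ when $Y_e$ is set to zero. Both are independent of $Y_e$.

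With $\rho(p,y)=-\ln(1-p+p\,\mathrm e^{-y})$, we have
$$\ln Z=\ln Z^e-\rho(\pi_e,Y_e),\qquad p_e=\partial_y\rho(\pi_e,Y_e).$$
The value $\rho(p,y)$ lies between $0$ and $y$. For $|y|\le K$, direct calculation gives
$$|\rho(p,y)|\le\mathrm e^Kp|y|,\qquad p_e\ge\mathrm e^{-K}\pi_e,\qquad|p_e-\pi_e|\le|Y_e|.\tag{6}$$

### A.1 Proofs from Section 2

**PROOF OF LEMMA 1.** Let $X_e=D_e\mathbf 1[D_e>K]$. Then $\widehat D_e\le D_e\le\widehat D_e+X_e$, which gives the first inequality.

The conditional distribution of $\widehat D_e$ is the same for every value of $X_e$. So the vectors $\widehat D$ and $X$ are independent. Let $R$ be the best route of $\Pi$ under $\widehat D$. It is independent of $X$, and $\mathbb EX_e\le a_e/K$. Hence $\mathbb EX(R)\le2W/K=2\ln\ell$. $\square$

**PROOF OF LEMMA 2.** We use the modified logarithmic Sobolev inequality [5, Theorem 6.6]. Let $X$ be a function of independent variables, and let $X_e$ be any function of all but the $e$th variable. With $\varphi(x)=\mathrm e^x-x-1$ and $M(\lambda)=\mathbb E\,\mathrm e^{\lambda X}$, it states that
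$$\lambda M'(\lambda)-M(\lambda)\ln M(\lambda)\le\sum_e\mathbb E\big[\mathrm e^{\lambda X}\varphi(-\lambda(X-X_e))\big].$$

Take $X=\ln Z$ and $X_e=\ln Z^e$, so that $|X-X_e|\le K$. By (6), independence, and $\varphi(x)\le x^2\mathrm e^{|x|}$, the term of $e$ is at most
$$\lambda^2\mathrm e^{4K}\,\mathbb E\big[\mathrm e^{\lambda X_e}\pi_eY_e^2\big]\le\lambda^2\mathrm e^{4K}a_e\,\mathbb E\big[\mathrm e^{\lambda X_e}\pi_e\big]\le\lambda^2\mathrm e^{6K}a_e\,\mathbb E\big[\mathrm e^{\lambda X}p_e\big].$$
We always have $\sum_ea_ep_e\le2W$. Therefore the derivative of $\lambda^{-1}\ln M(\lambda)$ is at most $C_0W$ on $(0,1]$. This function tends to $\mathbb EX$ as $\lambda\to0$, and integrating proves the lemma. $\square$

### A.2 Proofs from Section 3

**PROOF OF LEMMA 3.** The function $g$ is increasing and convex, and $|g''|,|g'''|\le g'\le g$. In particular, $\ln g$ and $\ln g'$ are $1$-Lipschitz.

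For a number $z$ and a vector $x$, write
$$F(z,x)=\mathbb E\,g\big(-z-Y(x)-\ln Z\big).$$
Let $q^\circ_e=\min(q_e,1)$ on light edges and $q^\circ_e=q_e$ on heavy edges. Travel times are non-negative and $Q\le q^\circ$, so
$$\mathrm{gain}_\Pi(Q)\ge F(c(q^\circ),q^\circ).$$
We compare the right side with $F(c(P),P)=\mathrm{gain}_\Pi(P)$, changing the light edges first and the heavy edges afterwards.

**Step 1: the effect of one light edge.** Define
$$\psi(u,p,y)=g\big(u+\rho(p,y)-y\big)-g\big(u+\rho(p,y)\big),\qquad\chi_e(u,p)=\mathbb E\,\psi(u,p,Y_e).$$
Taylor's formula in $y$ gives $\psi=-g'(u)y+y^2h(u,p,y)$, where
$$h(u,p,y)=\int_0^1(1-v)\,(\partial_y^2\psi)(u,p,vy)\,dv .$$
The function $\rho$ is smooth on $[0,1]\times[-K,K]$, and $g$ is evaluated only within distance $K$ of $u$. So on this rectangle, for every $u$ and some $C_1=C_1(K)$,
$$|h|,\ |\partial_uh|,\ |\partial_ph|,\ |\partial_yh|\le C_1g(u).\tag{7}$$
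Since $\mathbb EY_e=0$, we have $\chi_e(u,p)=\mathbb E[Y_e^2h(u,p,Y_e)]$.

Assume $\sqrt\gamma\le\mathrm e^{-K}/2$. We claim that every light edge satisfies
$$\chi_e(u,p)\le c_e\,g'(u).\tag{8}$$
For $0\le y\le K$ we have $\psi\le-\mathrm e^{-K}g'(u)y$. For $-m_e\le y<0$ we have $\psi\le\mathrm e^{m_e}g'(u)|y|$. By (1), the positive and negative parts of $Y_e$ have the same mean, which is at most $m_e\le c_e$. Finally, $\mathrm e^{m_e}-\mathrm e^{-K}\le1$ because $m_e\le\sqrt\gamma$. This proves (8).

**Step 2: summing over light edges.** Fix $u$. By (7), the Bernstein polynomial of $h(u,\cdot,\cdot)/g(u)$, of degree $r$ in each variable, approximates it to within $2C_1K/\sqrt r$. The absolute values of its coefficients sum to at most some $C_2=C_2(K,r)$.

The number $p_e^i$ is the probability that $e$ lies in all of $i$ independently chosen routes of $\Pi$. Averaging (I2) over these choices gives, for $0\le i,j\le r$,
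$$\Big|\sum_{e\text{ light}}(q_e-P_e)\,p_e^i\,\mathbb EY_e^{j+2}\Big|\le2K^r\delta W .$$
Also $\sum_e|q_e-P_e|a_e\le3W$. Hence, for every $u$ and every outcome of the probabilities $p_e$,
$$\Big|\sum_{e\text{ light}}(q_e-P_e)\chi_e(u,p_e)\Big|\le\xi_1Wg(u),\qquad\xi_1=\frac{6C_1K}{\sqrt r}+2C_2K^r\delta .$$

By (8), removing repeated uses of light edges cannot decrease $-c(q)g'(u)+\sum_{e\text{ light}}q_e\chi_e(u,p_e)$. Together with (I1) and $g'\le g$, this gives
$$-\big(c(q^\circ)-c(P)\big)g'(u)+\sum_{e\text{ light}}(q_e^\circ-P_e)\chi_e(u,p_e)\ge-(1+\xi_1W)\,g(u).\tag{9}$$

**Step 3: interpolation.** For $\theta\in[0,1]$, define a random vector $x$ independent of $Y$. On heavy edges, $x_e=P_e$. On each light edge, independently, $x_e=q^\circ_e$ with probability $\theta$, and $x_e=P_e$ otherwise. Put
$$U=-(1-\theta)c(P)-\theta c(q^\circ)-Y(x)-\ln Z,\qquad f(\theta)=\mathbb E\,g(U).$$

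For a light edge $e$, let $U^e$ be the value of $U$ when $Y_e$ is set to zero. The pair $(U^e,\pi_e)$ is independent of $(x_e,Y_e)$, and
$$U=U^e+\rho(\pi_e,Y_e)-x_eY_e .$$
Since $x_e\in\{0,1\}$, we have $|U-U^e|\le|Y_e|$. Differentiating in $\theta$,
$$f'(\theta)=-\big(c(q^\circ)-c(P)\big)\mathbb E\,g'(U)+\sum_{e\text{ light}}(q^\circ_e-P_e)\,\mathbb E\,\chi_e(U^e,\pi_e).$$

We replace $(U^e,\pi_e)$ by $(U,p_e)$ in each term. By (6) and (7),
$$\mathbb E\big|\chi_e(U,p_e)-\chi_e(U^e,\pi_e)\big|\le2C_1\mathrm e^Ka_e\,\mathbb E\big[|Y_e|\,g(U^e)\big]\le2C_1\mathrm e^{2K}a_e\sqrt\gamma\,f(\theta).$$
The last inequality uses independence, $\mathbb E|Y_e|\le\sqrt\gamma$, and $g(U^e)\le\mathrm e^Kg(U)$. The total error is at most $\xi_2Wf(\theta)$, where $\xi_2=6C_1\mathrm e^{2K}\sqrt\gamma$.

Applying (9) with $u=U$ gives $f'\ge-(1+\xi_1W+\xi_2W)f$. Let $x^1$ equal $q^\circ$ on light edges and $P$ on heavy edges. Integrating,
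$$F(c(q^\circ),x^1)\ge\exp(-1-\xi_1W-\xi_2W)\,\mathrm{gain}_\Pi(P).\tag{10}$$

**Step 4: heavy edges.** Let $J$ be the set of heavy edges with $q_e\ne P_e$. By (I3), each route of $\Pi$ contains at most $\delta W/\gamma$ edges of $J$. Let $Z'$ be $Z$ with $Y_e$ set to zero for all $e\in J$. Then $|\ln Z-\ln Z'|\le K\delta W/\gamma$. So replacing $Z$ by $Z'$ changes any value of $F$ by a factor of at most $\exp(K\delta W/\gamma)$.

After this replacement, $F(c(q^\circ),x^1)$ and $F(c(q^\circ),q^\circ)$ become
$$\mathbb E\,g\Big(X-\sum_{e\in J}P_eY_e\Big)\qquad\text{and}\qquad\mathbb E\,g\Big(X-\sum_{e\in J}q_eY_e\Big),$$
for one variable $X$ that is independent of $(Y_e)_{e\in J}$. By convexity of $g$, replacing each $q_eY_e$ by a sum of $q_e$ independent copies of $Y_e$ can only lower the second expression.

By (I4), the two sums now have equally many independent terms from each class. Each has at most $W/\gamma$ terms. Exchange them one at a time, using couplings with $\mathbb E|Y-Y'|\le\zeta$. For $|y|,|y'|\le K$ and all $v$,
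$$g(v-y)\le\big(1+\mathrm e^{2K}|y-y'|\big)g(v-y'),\qquad |g(v-y)-g(v-y')|\le\mathrm e^Kg(v)|y-y'| .$$
The second bound, together with $g(v)\le\mathrm e^Kg(v-y')$, shows that each exchange changes the expectation by a factor of at most $1+\mathrm e^{2K}\zeta$. Therefore
$$F(c(q^\circ),q^\circ)\ge\exp(-\xi_3W)\,F(c(q^\circ),x^1),\qquad\xi_3=\frac{2K\delta+\mathrm e^{2K}\zeta}\gamma.\tag{11}$$

**Step 5: the constants.** Choose $r$ large, then $\gamma\le\mathrm e^{-2K}/4$ small, and finally $\zeta$ and $\delta\le\varepsilon$ small, so that $\xi_1+\xi_2+\xi_3\le\xi$. These choices depend only on $\varepsilon$ and $\xi$. Combining (10) and (11) proves the lemma. $\square$
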